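\documentclass[bj, numbers, noshowframe]{imsart}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[T1]{fontenc}

\startlocaldefs
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tbX}{\tilde{\mathbf{X}}}
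\endlocaldefs

\begin{document}

\begin{frontmatter}

\title{Chi-squared convergence and permanent memory for a stochastic delay equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Chi-squared convergence for a stochastic delay equation}

\begin{abstract}
For reversible Markov processes, a weak convergence rate drives the chi-squared divergence to zero from Lipschitz initial densities.
We study the same question for the non-reversible equation $dX(t) = -X(t)dt + v(X(t-1))dW(t)$, which converges weakly at a geometric rate for every Lipschitz $v$ bounded away from zero and infinity.
If $v$ is constant on some interval, convergence is geometric in total variation and in chi-squared divergence.
Otherwise every transition kernel is singular to the invariant measure, and for continuously differentiable $v$ the divergence stays away from zero for some Lipschitz density.
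For piecewise strictly monotone $v$, the limiting divergence is exactly the divergence between the laws of the path $v(X)$, and the divergence is conserved for all initial densities if and only if $v$ has no local reflection symmetry.
Reconstruction of the initial condition, known for injective $v$, is therefore possible even for periodic coefficients.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Markov processes on function spaces often approach equilibrium only weakly, and it is useful to know when more can be deduced.
Reversibility allows a great deal.
A geometric Wasserstein rate then gives a spectral gap \cite{hsv}, and Brown \cite{brown} recently showed that an arbitrary weak rate bounds the chi-squared divergence from Lipschitz initial densities.
Without reversibility, the results of \cite{brown} bound only the variance of the kernel applied to a Lipschitz function.
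One of the non-reversible examples treated there is
\begin{equation}
dX(t) = -X(t)\,dt + v(X(t-1))\,dW(t),
\label{eq:sde}
\end{equation}
a standard example of weak convergence without convergence in total variation \cite{hms}.

We ask for which coefficients $v$ the chi-squared conclusion holds for \eqref{eq:sde}, and what the divergence converges to when it fails.
The weak rate is geometric in every case, but three different behaviors occur.
If $v$ is constant on an interval, however short, the initial condition is forgotten geometrically fast.
This condition is also necessary, among all Lipschitz coefficients for convergence in total variation from a point, and among all $C^1$ coefficients for chi-squared convergence from Lipschitz densities.
If $v$ is piecewise strictly monotone, the process remembers the volatility path $v(X)$ forever and eventually forgets everything else.
This is a partial memory when $v$ is locally symmetric about some point.
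When there is no such point nothing is forgotten, and the chi-squared divergence is constant in time.

Earlier work covers two extremes.
For strictly increasing $v$, Scheutzow \cite{scheutzow} showed that any later segment of the solution determines the initial condition; see also \cite{rrg, hms}.
One reads $v(X(t-1))$ from the small increments of $X$, inverts $v$, and repeats.
When the diffusion coefficient has no delay, Harnack inequalities and convergence in total variation are available \cite{wangyuan, bs}.
Weak convergence rates hold in much greater generality \cite{hms, bs, ks}.
We know of no earlier criterion that decides between memory and forgetting for a non-injective delayed coefficient, and of no description of what is remembered.

Reflections are a known obstacle to recovering a Brownian motion or a diffusion from a functional of it \cite{lane, clarkcrisan}.
In those problems the coefficients of the hidden process are known.
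Here its volatility is the next unknown of the iteration, and a wrong local inverse of $v$ merely produces a path with a different volatility.
We exclude such paths by using the fact that small increments of $X$ are asymptotically independent of the simultaneous increments of its diffusion coefficient, which were generated one time unit earlier.

The applications describe the memory of every analytic coefficient, give an explicit limit for even unimodal coefficients, and show that averaging over time restores chi-squared convergence.

Section~\ref{section:prelim} collects notation and standard facts.
Section~\ref{section:main} states and proves the main results.
The applications are in Section~\ref{section:applications}, and Section~\ref{section:conclusion} records what remains open.

\section{Preliminary background on the delay equation}
\label{section:prelim}

Sets and functions are Borel, intervals have positive length, and $\sigma$-fields are compared up to null sets.
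An interval is called rational if it is compact with rational endpoints.
Let $\C$ be the space of continuous real functions on $[-1,0]$ with the supremum distance.
We write $Y(t) = v(X(t))$ for the volatility path and $X_t = X(t + \cdot)$, $Y_t = Y(t+\cdot)$ for the segments in $\C$.
The following is assumed throughout.

\begin{assumption}
\label{assumption:v}
The function $v : \R \to \R$ is Lipschitz and $0 < v_- \le v \le v_+ < \infty$.
\end{assumption}

The segments of \eqref{eq:sde} form a strong Markov process \cite[Proposition 4.1]{bs}, with kernels $(\P_t)_{t \ge 0}$.
For $V(\eta) = 1 + \eta(0)^2$, It\^o's formula gives
\begin{equation}
\P_t V \le e^{-2t} V + 1 + v_+^2.
\label{eq:drift}
\end{equation}
By \cite[Theorem 2.3]{ks}, there are a unique invariant probability measure $\Pi$ and constants $C, \gamma_0 > 0$ such that
\begin{equation}
\left| \P_t f(\eta) - \int f d\Pi \right| \le C V(\eta) e^{-\gamma_0 t} \left( \norm{f}_\infty + \norm{f}_{\text{Lip}} \right).
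\label{eq:weak}
\end{equation}
Since $V$ is $\Pi$-integrable by \eqref{eq:drift}, the weak convergence assumption of \cite{brown} holds with a geometric rate for every $v$.

A \emph{solution} is either started from a fixed $\eta \in \C$ at time $0$, or is stationary and indexed by $\R$.
The stationary solution is ergodic because $\Pi$ is unique.
Let $(\F_t)$ be the filtration of $X$.
For $0 < r \le 1$, the integrand in
\begin{equation}
X(s+r) = e^{-r} X(s) + \int_s^{s+r} e^{-(s+r-z)} Y(z-1)\, dW(z)
\label{eq:steps}
\end{equation}
is $\F_s$-measurable.
We will use the following standard facts, at times when the equation is in force.

\begin{enumerate}
\item[(F1)] Given $\F_s$, the variable $X(s+r)$ is Gaussian with mean $e^{-r}X(s)$ and variance between $e^{-2}v_-^2 r$ and $v_+^2 r$.
By Girsanov's theorem, the conditional law of $(X(s+r))_{0 \le r \le 1}$ is equivalent to that of $X(s) + B(\int_s^{s+r} Y(z-1)^2 dz)$, with $B$ an independent Brownian motion.
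In particular $\Pi$ has full support.

\item[(F2)] Almost surely every local extremum of $X$ is strict.
For each fixed $x$, almost surely $\{s : X(s) = x\}$ has no isolated point.

\item[(F3)] For a compact interval $J$ of length at most $1$, almost surely the measure $\Leb\{s \in J : X(s) \in \cdot\}$ has a continuous density, which is positive on the interior of the range $X(J)$.

\item[(F4)] The law of $(X(t))_{t \ge 0}$ depends on $\eta$ only through $\eta(0)$ and $v \circ \eta$.
The quadratic variation of $X$ has derivative $Y(t-1)^2$, so $X_t$ determines $Y_{t-1}$.
\end{enumerate}
Facts (F2) and (F3) follow through (F1) from the same statements for Brownian motion.
For (F3), these are Trotter's theorem on the joint continuity of local time and Ray's theorem on its positivity \cite[Chapter 6]{mp}.

Let $X$ be stationary and let $\nu$ have density $f \in L_2(\Pi)$.
The density of $\nu\P_t$, evaluated at $X_t$, is $\E(f(X_0) \mid X_t)$, which equals $\E(f(X_0) \mid X_s, s \ge t)$ by the Markov property.
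Reverse martingale convergence gives the classical formula
\begin{equation}
\chi^2(\nu\P_t \mid \Pi) = \Var\left[ \E(f(X_0) \mid X_t) \right] \;\downarrow\; \Var\left[ \E(f(X_0) \mid \T) \right],
\label{eq:chi}
\end{equation}
where $\T = \bigcap_t \sigma(X_s : s \ge t)$ is the tail $\sigma$-field.

For $\G \subset \sigma(X)$, a \emph{copy of $X$ over $\G$} is a process $\tX$ such that $X$ and $\tX$ are independent and identically distributed given $\G$.
A variable $g(X)$ is $\G$-measurable if and only if $g(X) = g(\tX)$ almost surely.
Objects built from a second solution $\tX$ carry a tilde.
Each solution solves the equation in its own filtration, and no common filtration is ever assumed.
Finally, for $k \in \Z$ and $s \in [0,1]$ we put
\[
X^k(s) = X(k-1+s), \qquad Y^k(s) = Y(k-1+s).
\]
Thus $X^k$ is the segment $X_k$, and its diffusion coefficient is $Y^{k-1}$.

\section{Convergence and memory for the delay equation}
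\label{section:main}

We begin with the case in which the bound of \cite{brown} for reversible processes keeps its form.
The density need not even be Lipschitz.

\begin{theorem}
\label{theorem:flat}
Suppose $v$ is constant on some interval.
Then there are $C, \gamma > 0$ such that $\norm{\P_t(\eta, \cdot) - \Pi}_{\mathrm{TV}} \le C V(\eta) e^{-\gamma t}$ for all $\eta \in \C$ and $t \ge 0$.
Moreover, for each $p > 1$ there is a constant $C_p$ such that for all $\nu \ll \Pi$,
\[
\chi^2(\nu\P_t \mid \Pi) \le C_p\, e^{-(1-1/p)\gamma t} \norm{\frac{d\nu}{d\Pi} - 1}_{L_{2p}(\Pi)}^2.
\]
\end{theorem}

\begin{proof}
Let $v$ be constant on $[c-3a, c+3a]$, and let $|\eta(0)| \le R$.
By (F1), the probability that $x = X(1)$ lies within $a$ of $c$ has a positive lower bound depending only on $R$.
Put $N(r) = \int_1^{1+r} Y(z-1) dW(z) - xr$.
Then $X(1+r) - x = N(r) - \int_0^r e^{-(r-z)} N(z) dz$, so $\sup_{[1,2]} |X - x| \le 2\sup_{[0,1]} |N|$.
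Given $\F_1$, the Cameron--Martin formula for a symmetric set yields
\[
\Prob\Big( \sup_{[0,1]} |N| \le a/2 \;\Big|\; \F_1 \Big) \ge e^{-x^2/(2v_-^2)}\, \Prob\Big( \sup_{[0, v_+^2]} |B| \le a/2 \Big).
\]
So with probability bounded below, $X$ stays in $K = [c-2a, c+2a]$ during $[1,2]$.

On this event, $X$ is an Ornstein--Uhlenbeck process with diffusion coefficient $v(c)$ during $[2,3]$.
When killed on leaving $(c-3a, c+3a)$, that process has a time-one transition density bounded below on $K \times K$.
If it survives, then $X_4$ is an Ornstein--Uhlenbeck path started from $X(3)$.
Hence $\P_4(\eta, \cdot) \ge \epsilon_R \mu$, where $\epsilon_R > 0$ and $\mu$ is the law of such a path started uniformly in $K$.
Every sublevel set of $V$ is therefore small for $\P_4$.
The first bound follows from \eqref{eq:drift}, Harris' theorem \cite{mt} and the monotonicity of the total variation distance in $t$.

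Let $\P_t^*$ be the adjoint of $\P_t$ with respect to $\Pi$.
By duality, $\P_t^* - \Pi$ has norm $O(e^{-\gamma t})$ from $L_\infty(\Pi)$ to $L_1(\Pi)$, and it has norm at most $2$ on $L_{p+1}(\Pi)$.
The Riesz--Thorin theorem with weight $(1-1/p)/2$ on the first estimate bounds its norm from $L_{2p}(\Pi)$ to $L_2(\Pi)$, which is the second claim.
\end{proof}

The condition in Theorem~\ref{theorem:flat} is necessary for convergence in total variation, with no assumption on $v$ beyond Assumption~\ref{assumption:v}.

\begin{theorem}
\label{theorem:singular}
If $v$ is constant on no interval, then $\P_t(\eta, \cdot)$ and $\Pi$ are mutually singular for every $\eta \in \C$ and every $t \ge 0$.
\end{theorem}

The proof needs three propositions, two of which are used again later.
Fix $m \ge 1$ and write
\[
\bX(s) = (X(s+1), \dots, X(s+m)), \qquad \xi_\delta = \delta^{-1/2}(W(s+\delta) - W(s)).
\]
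The first proposition is a form of the stable convergence of small Brownian increments \cite{jp} that allows arbitrary measurable test functions.

\begin{proposition}
\label{prop:independence}
Let $X$ be a solution, $s \ge 0$, and $Z$ any bounded random variable on the same probability space.
Let $\kappa : \R \to \R$ have mean zero under the standard Gaussian law, and let $\psi : \R^{2m} \to [-1,1]$.
Then $T_\delta = \kappa(\xi_\delta)\psi(\bX(s), \bX(s+\delta))$ satisfies $\E(Z T_\delta) \to 0$ as $\delta \downarrow 0$.
\end{proposition}

\begin{proof}
Since $\xi_\delta$ is standard Gaussian, we may assume by approximation that $\kappa$ is bounded.
Let $W^j(r) = W(s+j+r) - W(s+j)$ for $0 \le r \le 1/2$, and consider
\[
\Theta = \left( X_s, W^0, X(s+1), W^1, \dots, X(s+m), W^m \right).
\]
Given the entries before it, $W^j$ is a Brownian motion.
Given the entries before it, $X(s+j)$ has a density, by (F1) at time $s+j-1/2$.
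So the law of $\Theta$ is absolutely continuous with respect to the law $Q$ under which all entries are independent, the $X(s+j)$ are standard Gaussian for $1 \le j \le m$, and the other marginals are unchanged.

Formula \eqref{eq:steps} constructs the paths $X(s+j+\cdot)$ on $[0,1/2]$ from $\Theta$, successively for $j = 0, \dots, m$, under either law.
Hence, for $\delta \le 1/2$, $\E(ZT_\delta) = \E_Q(Z'T_\delta)$ with some $Z' \in L_1(Q)$ that does not depend on $\delta$.
The bounded variable $T_\delta$ is measurable for
\[
\G_\delta = \sigma\left( X_s, \bX(s), W^j(r) : 0 \le j \le m,\ r \le \delta \right),
\]
and $\E_Q(Z' \mid \G_\delta) \to \E_Q(Z' \mid \G_0)$ in $L_1(Q)$ by right continuity of Brownian filtrations.
It remains to show that $\E_Q(T_\delta \mid \G_0) \to 0$ in probability.

Under $Q$, given $\G_0$ and $W^0, \dots, W^{j-1}$, the variable $X(s+j+\delta)$ is Gaussian with mean $e^{-\delta}X(s+j)$ and variance $\delta Y(s+j-1)^2(1+o(1))$.
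Its conditional law is thus within $o(1)$ in total variation of a $\G_0$-measurable Gaussian law.
Integrating out $X(s+j+\delta)$ for $j = m, \dots, 1$ in turn replaces $\psi$ by a bounded $\G_0$-measurable variable, with an error that vanishes in $L_1(Q)$.
Since $\E_Q(\kappa(\xi_\delta) \mid \G_0) = 0$, the claim follows.
\end{proof}

Let $w = \log v$, which is Lipschitz, and set $w' = 0$ where $w$ is not differentiable.
For two solutions on one probability space, put
\[
u(s) = w(\tX(s)) - w(X(s)) = \log( \tY(s)/Y(s) ).
\]
The next proposition shows that $u$ has no fluctuations of Brownian size at times when it is a function of the later values of each solution.

\begin{proposition}
\label{prop:increments}
Let $X, \tX$ be solutions, coupled in any way.
Let $H, \tilde H : \R^m \to \R$ and
\[
A_s = \{ u(s) = H(\bX(s)) = \tilde H(\tbX(s)) \}.
\]
Then for every compact interval $J \subset (0,\infty)$,
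\begin{equation}
\E \int_J \one_{A_s} |u(s+\delta) - u(s)|\, ds = o(\sqrt{\delta}).
\label{eq:small}
\end{equation}
Moreover, for almost every $s > 0$, almost surely on $A_s$,
\begin{equation}
|w'(X(s))|\, Y(s-1) = |w'(\tX(s))|\, \tY(s-1).
\label{eq:beta}
\end{equation}
If both solutions are stationary, the restriction to positive times is unnecessary.
\end{proposition}

\begin{proof}
The variables $\Delta = \delta^{-1/2}(u(s+\delta) - u(s))$ are bounded in $L_2$, uniformly over $s \in J$ and $\delta \le 1$.
Fix $s$ and put $\beta = w'(X(s))Y(s-1)$, which is bounded.
By (F1), $w$ is almost surely differentiable at $X(s)$ and at $\tX(s)$.
So $\Delta - (\tilde\beta\tilde\xi_\delta - \beta\xi_\delta) \to 0$ in probability, and hence in $L_1$.

Let $\psi = \sign[H(\bX(s+\delta)) - H(\bX(s))]$, and define $\tilde\psi$ from $\tilde H$ and $\tbX$ in the same way.
On $A_s \cap A_{s+\delta}$ we have $\sign \Delta = \psi = \tilde\psi$.
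By the Cauchy--Schwarz inequality,
\[
\E(\one_{A_s} |\Delta|)
\le \E(\one_{A_s}\tilde\beta\tilde\xi_\delta\tilde\psi) - \E(\one_{A_s}\beta\xi_\delta\psi) + C\,\Prob(A_s \setminus A_{s+\delta})^{1/2} + o(1).
\]
The first two terms tend to zero by Proposition~\ref{prop:independence}, applied to each solution separately.
Also $\int_J \Prob(A_s \setminus A_{s+\delta}) ds \to 0$, by the $L_1$ continuity of translations applied to each path $s \mapsto \one_{A_s}$.
Dominated convergence gives \eqref{eq:small}.

Now let $Z = \one_{A_s}\sign(|\tilde\beta| - |\beta|)$.
Proposition~\ref{prop:independence} with $\psi = 1$ and $\kappa(x) = |x| - \sqrt{2/\pi}$ gives
\[
\liminf_{\delta \downarrow 0} \E(\one_{A_s}|\Delta|)
\ge \lim_{\delta \downarrow 0} \E\left[ Z ( |\tilde\beta\tilde\xi_\delta| - |\beta\xi_\delta| ) \right]
= \sqrt{2/\pi}\; \E\left( \one_{A_s} \big| |\tilde\beta| - |\beta| \big| \right).
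\]
Fatou's lemma and \eqref{eq:small} give \eqref{eq:beta}.
The last assertion follows by a shift of time.
\end{proof}

The third proposition provides times at which many successive segments lie in a prescribed set.
It is close to Kaufman's results on Brownian images of large sets \cite{kaufman}, and we give a direct proof.

\begin{proposition}
\label{prop:occupation}
Let $D \subset \R$ meet every interval in positive measure.
Let $X$ be stationary, $k \le n$, and $E \subset (0,1)$ an $\F_{k-1}$-measurable random set.
Almost surely on $\{\Leb(E) > 0\}$, the set $\{s \in E : X^j(s) \in D \text{ for } k \le j \le n\}$ has positive measure.
\end{proposition}

\begin{proof}
By induction on $n$ and (F1), it suffices to show that $\Leb\{s \in E : B(s) \in D\} > 0$ almost surely, for a Brownian motion $B$ and a fixed set $E$ of positive measure.
By the Markov property, we may assume that $0$ is a right density point of $E$ and that $B(0) = x$ is fixed.
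Let $D_h = D \cap [x - \sqrt h, x + \sqrt h]$ and $N_h = \Leb\{s \in E \cap [0,h] : B(s) \in D_h\}$.
For small $h$ we have $\Leb(E \cap [h/2,h]) \ge h/4$, so $\E N_h \ge c \sqrt h \Leb(D_h)$ with an absolute constant $c > 0$.
The Brownian transition density at time $r$ is at most $r^{-1/2}$, so $\E N_h^2 \le 8h\Leb(D_h)^2$.
Thus $\Prob(N_h > 0) \ge c^2/8$.
The events $\{\Leb\{s \in E \cap [0,h] : B(s) \in D\} > 0\}$ decrease as $h \downarrow 0$, so their intersection has positive probability.
By Blumenthal's law it has probability one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:singular}]
The total variation distance to $\Pi$ is non-increasing, so we may take $t = n+1$ with $n \ge 1$ an integer.
Let $X$ start from $\eta$, let $\tX$ be stationary, and couple them arbitrarily.
We must show that $\Omega_0 = \{X^{n+1} = \tX^{n+1}\}$ is null.

The set $D = \{w' \ne 0\}$ meets every interval in positive measure, since $w$ is Lipschitz and constant on no interval.
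For a rational interval $I$, let $g_I(y) = \min\{x \in I : w(x) = y\}$, with value $0$ if there is no such $x$.
A point $x \in D$ is isolated in its level set, so
\begin{equation}
x = g_I(w(x)) \quad \text{for some rational } I.
\label{eq:inverse}
\end{equation}
For $0 \le k \le n$, put $\bX^k = (X^{k+1}, \dots, X^{n+1})$, $u^k = \log(\tY^k/Y^k)$ and
\[
\Gamma_k(s) = \Omega_0 \cap \{\tX^j(s) \in D \text{ for } k < j \le n\}.
\]
We claim that there is a deterministic countable family of pairs of maps $(G, \tilde G)$ such that, for almost every $s$, almost surely on $\Gamma_k(s)$, one of the pairs satisfies
\begin{equation}
(u^k(s), \tbX^k(s)) = G(\bX^k(s)), \qquad (u^k(s), \bX^k(s)) = \tilde G(\tbX^k(s)).
\label{eq:claim}
\end{equation}

For $k = n$ this holds because $u^n = 0$ on $\Omega_0$, by (F4).
Suppose it holds for some $k \ge 1$, and work on $\Gamma_{k-1}(s)$, omitting the argument $s$.
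Proposition~\ref{prop:increments}, applied to the first coordinates of each pair, gives
$|w'(X^k)|Y^{k-1} = |w'(\tX^k)|\tY^{k-1}$.
Since $\tX^k \in D$, also $X^k \in D$.
By \eqref{eq:inverse}, there are rational $I, I'$ with
\[
\tX^k = g_I(w(X^k) + u^k), \qquad X^k = g_{I'}(w(\tX^k) - u^k), \qquad u^{k-1} = \log\frac{|w'(X^k)|}{|w'(\tX^k)|}.
\]
Substituting \eqref{eq:claim} into these identities proves the claim for $k-1$.

Now take $k = 0$.
If $\Gamma_0(s)$ occurs and $\tX^0(s) \in D$, then for some $I$ and $\tilde G$,
\[
\tX^0(s) = g_I\big( w(\eta(s-1)) + \tilde G_1(\tbX^0(s)) \big),
\]
where $\tilde G_1$ is the first coordinate of $\tilde G$.
So $(\tX^0(s), \dots, \tX^{n+1}(s))$ lies on one of countably many fixed graphs.
This vector has a density by (F1), so the event is null for almost every $s$.
By Fubini's theorem, $\{s : \tX^j(s) \in D \text{ for } 0 \le j \le n\}$ has measure zero almost surely on $\Omega_0$.
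By Proposition~\ref{prop:occupation} it has positive measure almost surely.
Hence $\Prob(\Omega_0) = 0$.
\end{proof}

\subsection{Necessary and sufficient conditions for chi-squared convergence}

Singular kernels do not by themselves prevent chi-squared convergence.
For instance, an infinite product of identical Ornstein--Uhlenbeck processes has singular kernels and a spectral gap.
By \eqref{eq:chi}, we need a single nontrivial event that is remembered for all time.

\begin{theorem}
\label{theorem:dichotomy}
Suppose every interval contains an interval on which $v$ is monotone, as is the case if $v$ is continuously differentiable.
Then the following are equivalent:
\begin{enumerate}
\item $v$ is constant on some interval.
\item $\chi^2(\nu\P_t \mid \Pi) \to 0$ whenever $d\nu/d\Pi$ is bounded and Lipschitz.
\item $\norm{\nu\P_t - \Pi}_{\mathrm{TV}} \to 0$ whenever $d\nu/d\Pi$ is bounded and Lipschitz.
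\end{enumerate}
If they fail, there is a set $A \subset \C$ with $0 < \Pi(A) < 1$ such that, for the stationary solution, $\{X_0 \in A\} \in \T$.
\end{theorem}

The main tool is the following rigidity statement.
A related fact, that $\phi$ is affine when $B$ and $\phi(B)$ are both Brownian motions, is proved in \cite{tehranchi}.
In our setting the quadratic variations are not prescribed, and the relation holds only on an event that may anticipate the future.

\begin{proposition}
\label{prop:affine}
Let $X, \tX$ be stationary solutions, coupled in any way, and let $\phi$ be continuous and strictly monotone on an open interval $I$.
Almost surely, for every open interval $J$ on which $X \in I$ and $\tX = \phi(X)$, the function $\phi$ is affine on $X(J)$, and $\tY(s-1)/Y(s-1)$ equals the absolute value of its slope for all $s \in J$.
\end{proposition}

\begin{proof}
Let $x$ be interior to $X(J)$.
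The sets $\{X > x\}$ and $\{X < x\}$ both meet $J$, and their union is dense by (F2), so their closures share a point of $J$.
Around that point there are arbitrarily short rational intervals $J' \subset J$ with $x$ interior to $X(J')$.
Let $N(y) = \Leb\{s \in J' : X(s) \le y\}$.
On $X(J')$, the function $\tilde N \circ \phi$ equals $N$ or $\Leb(J') - N$, according as $\phi$ increases or decreases.
By (F3), $\phi$ is $C^1$ with nonzero derivative near $x$.

We may therefore fix a rational interval $K$ near which $\phi$ is $C^1$ with $\phi' \ne 0$, a rational interval $J'$ of length at most $1$, and a rational interval $J_1$ in the interior of $J'$, and work on the event
\[
A = \{ X \in K \text{ and } \tX = \phi(X) \text{ on } J' \}.
\]
There are countably many such choices.
Let $h$ be a bounded continuous function on $\R$ equal to $\log|\phi'|$ on $K$.
Comparing quadratic variations shows that almost surely on $A$,
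\begin{equation}
u(s-1) = h(X(s)) = h(\phi^{-1}(\tX(s))), \qquad s \in J'.
\label{eq:uh}
\end{equation}
It suffices to prove that almost surely on $A$, the function $h$ is constant on $X(J_1)$.
Indeed, $\phi'$ is then locally constant on the interior of $X(J)$, and both assertions follow from \eqref{eq:uh} and continuity.

Put $Z_s = |h(X(s+\delta)) - h(X(s))|/(1 + 2\norm{h}_\infty)$ and $\bar Z_s = \E(Z_s \mid \F_s)$.
By \eqref{eq:uh} and Proposition~\ref{prop:increments} with $m = 1$,
\[
\E\Big( \one_A \int_{J_1} Z_s\, ds \Big) = o(\sqrt\delta).
\]
Since $A$ is not adapted, we pass to $\bar Z_s$ with an exponential inequality.
As $e^{-z} \le 1 - z/2$ on $[0,1]$, we have $\E(e^{\bar Z_s/2 - Z_s} \mid \F_s) \le 1$.
Iterating this along the grid $J_1 \cap (r + \delta\Z)$, and averaging over $r \in [0,\delta)$ with Jensen's inequality, we get
\[
\E \exp\Big( \delta^{-1} \int_{J_1} (\bar Z_s/2 - Z_s)\, ds \Big) \le 1.
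\]
Because $\one_A z \le e^z$ for all real $z$, it follows that
\begin{equation}
\E\Big( \one_A \int_{J_1} \bar Z_s\, ds \Big) \le 2\,\E\Big( \one_A \int_{J_1} Z_s\, ds \Big) + 2\delta = o(\sqrt\delta).
\label{eq:compensator}
\end{equation}

By (F1), there is a constant $c > 0$ such that whenever $X(s) \in K$ and $\delta \le 1$,
\[
\bar Z_s \ge c\,\delta^{-1/2} \int_0^{\sqrt\delta} |h(X(s)+z) - h(X(s))|\, dz.
\]
Let $\ell$ be the occupation density of $X$ on $J_1$.
On $A$, for any $[a,b]$ in the interior of $X(J_1)$,
\[
\delta^{-1/2}\int_{J_1} \bar Z_s\, ds
\ge \frac{c \min_{[a,b]} \ell}{\delta} \int_0^{\sqrt\delta} \left| \int_a^b (h(y+z) - h(y))\, dy \right| dz
\longrightarrow \frac{c}{2} \Big( \min_{[a,b]} \ell \Big) |h(b) - h(a)|.
\]
By \eqref{eq:compensator} and Fatou's lemma, the left side has lower limit zero almost surely on $A$.
The minimum is positive by (F3), so $h(a) = h(b)$.
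\end{proof}

Let $U$ be the open set of points near which $v$ is strictly monotone, and let $F = \R \setminus U$.
The visits of $X$ to $F$ can be read from $Y$, even if $Y$ is known only locally and up to a constant factor.

\begin{proposition}
\label{prop:detect}
Suppose $v$ is constant on no interval and $X$ is stationary.
Almost surely, for all $s$, we have $X(s) \in U$ if and only if every local extremum of $Y$ in some neighborhood of $s$ is strict.
\end{proposition}

\begin{proof}
If $X(s) \in U$, the local extrema of $Y$ near $s$ are those of $X$, and they are strict by (F2).
Conversely, let all local extrema of $Y$ be strict in an open interval $J \ni s$.
Suppose $v$ is not monotone on the interior of $X(J)$.
Then this interior contains a rational interval on which the maximum or the minimum of $v$ is attained at neither endpoint.
The leftmost point $c$ at which it is attained belongs to a deterministic countable set.
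At a time in $J$ when $X = c$, the path $Y$ has a local extremum, which is not strict by (F2).
This is a contradiction, so the interior of $X(J)$ lies in one component of $U$.

If $X(s) \notin U$, then $X(s)$ is an endpoint both of that component and of $X(J)$.
So $X$ has a strict local extremum at $s$, at one of countably many deterministic levels.
Then $s$ is isolated in its level set, which (F2) excludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:dichotomy}]
Theorem~\ref{theorem:flat} shows that 1 implies 2, and 2 implies 3 by the Cauchy--Schwarz inequality.
Suppose 1 fails, so that $U$ is dense.
It suffices to construct $A$.
Indeed, then $\norm{\nu\P_t - \Pi}_{\mathrm{TV}} \ge |\nu(A) - \Pi(A)|$ for all $t$ and all $\nu \ll \Pi$.
Bounded Lipschitz functions are dense in $L_2(\Pi)$, so one of them, say $g$, is centered and has $\int_A g\, d\Pi \ne 0$.
The density $1 + g/\norm{g}_\infty$ then violates 3.

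If $F$ is empty, then $v$ is injective, $X_{k+1}$ determines $X_k$ by (F4), and any nontrivial $A$ will do.
Assume $F \ne \emptyset$.
Fix $n \ge 1$, let $\tX$ be a copy of $X$ over $\sigma(X_{n+1})$, and for $k \le n$ define the open sets
\[
O_k = \{ s \in (0,1) : X^j(s) \in U \text{ for } k < j \le n \}.
\]
We show by downward induction that, almost surely, $O_k = \tilde O_k$ and $\tY^k/Y^k$ is locally constant on $O_k$, with values in a deterministic countable set $\Lambda_k$.

For $k = n$ this holds with $\Lambda_n = \{1\}$, by (F4).
Suppose it holds for $k$.
By Proposition~\ref{prop:detect}, for $s \in O_k$ we have $X^k(s) \in U$ exactly when $\tX^k(s) \in U$, so $O_{k-1} = \tilde O_{k-1}$.
Near any point of $O_{k-1}$ we have $\tX^k = \phi(X^k)$, where
\begin{equation}
\phi = (v|_{\tilde I})^{-1} \circ (\lambda v|_I)
\label{eq:branches}
\end{equation}
for some components $I, \tilde I$ of $U$ and some $\lambda \in \Lambda_k$.
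There are countably many such maps, each strictly monotone on an open interval, and each has countably many slopes on intervals where it is affine.
Let $\Lambda_{k-1}$ consist of the absolute values of these slopes.
Proposition~\ref{prop:affine} completes the induction.
In particular, almost surely,
\begin{equation}
S := O_0 \setminus O_{-1} = \{ s \in O_0 : X^0(s) \in F \} = \tilde S.
\label{eq:S}
\end{equation}

If $\Leb(F) > 0$, let $A = \{\eta : \Leb(\eta^{-1}(F)) > 0\}$.
By Proposition~\ref{prop:occupation} with $D = U$ and $k = 1$, almost surely $X_0 \in A$ if and only if $\Leb(S) > 0$.

If $\Leb(F) = 0$, let $A$ be the set of paths that visit $F$ during $[-3/4,-1/4]$.
On $\{X_0 \in A\}$, the first $s_0 \in [1/4,3/4]$ with $X^0(s_0) \in F$ is $\F_0$-measurable.
By (F1), $X^j(s_0) \in U$ for all $j \ge 1$ almost surely.
So almost surely $X_0 \in A$ if and only if $S$ meets $[1/4,3/4]$.

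In both cases \eqref{eq:S} gives $\one_A(X_0) = \one_A(\tX_0)$ almost surely.
The set $A$ does not depend on $n$, so $\{X_0 \in A\} \in \sigma(X_{n+1})$ for all $n$, and this event belongs to $\T$.
Finally $\Pi(A) > 0$ by (F1), and $\Pi(A) < 1$ because $X_0$ stays in one component of $U$ with positive probability.
\end{proof}

\subsection{The limit of the chi-squared divergence}

Call $v$ \emph{piecewise strictly monotone} if $F$ has no accumulation point in $\R$.
Call $c$ a \emph{center of symmetry} if $v(c+x) = v(c-x)$ for all sufficiently small $x$.
Let $Q_\nu$ be the law of the volatility path $(Y(s))_{s \ge 0}$ when $X_0$ has law $\nu$.

\begin{theorem}
\label{theorem:limit}
Let $v$ be piecewise strictly monotone and $X$ stationary.
\begin{enumerate}
\item We have $\T = \sigma(Y(s) : s \in \R) = \sigma(Y(s) : s \ge 0)$.
For every $\nu$ with density in $L_2(\Pi)$,
\[
\lim_{t \to \infty} \chi^2(\nu\P_t \mid \Pi) = \chi^2(Q_\nu \mid Q_\Pi).
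\]
\item If $v$ has no center of symmetry, then $X_0$ is almost surely a function of $X_t$ for each $t \ge 0$, and $\chi^2(\nu\P_t \mid \Pi) = \chi^2(\nu \mid \Pi)$ for all such $\nu$ and all $t$.
\item If $v$ has a center of symmetry, then $\chi^2(\nu\P_1 \mid \Pi) < \chi^2(\nu \mid \Pi)$ for some $\nu$ with a bounded Lipschitz density.
\end{enumerate}
\end{theorem}

Write $\Y = \sigma(Y(s) : s \in \R)$.
The next two propositions give the two inclusions between $\Y$ and $\T$.

\begin{proposition}
\label{prop:reconstruct}
Let $v$ be piecewise strictly monotone, let $t \in \R$, and let $X, \tX$ be stationary solutions with $Y_t = \tY_t$ almost surely.
Then $Y = \tY$ on $(-\infty, t]$ almost surely.
If moreover $X_t = \tX_t$ and $v$ has no center of symmetry, then $X = \tX$ on $(-\infty,t]$ almost surely.
\end{proposition}

\begin{proof}
Discard the null sets in Proposition~\ref{prop:affine} for all the maps \eqref{eq:branches} with $\lambda = 1$.
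Suppose $Y = \tY$ near a time $s$, and put $c = X(s)$ and $\tilde c = \tX(s)$.
Near each of these two points, $v$ is strictly monotone on either side.
So on a small open interval $J \ni s$,
\begin{equation}
X(r) = c \iff Y(r) = Y(s) \iff \tX(r) = \tilde c.
\label{eq:levels}
\end{equation}
Call the components of $\{r \in J : X(r) \ne c\}$ excursions.
Their union is dense in $J$.
During an excursion, $X$ stays on one side of $c$, $\tX$ stays on one side of $\tilde c$, and $\tX = \phi(X)$ for a map \eqref{eq:branches} that depends only on the two sides.
The range of $X$ over the excursion is an interval with endpoint $c$.
By Proposition~\ref{prop:affine}, $\phi$ is affine on that range, and $\tY(r-1)/Y(r-1)$ is its absolute slope.

Two excursions with the same pair of sides have overlapping ranges, and so have the same slope.
The continuous function $\tY(r-1)/Y(r-1)$ thus takes at most four values on a dense subset of $J$, and must be constant on $J$.

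Now suppose $Y = \tY$ on $[t-n,t]$ for some integer $n \ge 1$.
By the above, $\tY/Y$ is locally constant, hence constant, on $(t-n-1,t-1)$.
By continuity it equals its value at $t-1$, which is $1$.
Induction on $n$ proves the first claim.

For the second claim, let $s < t$ and $X(s) = \tX(s) = c$.
During an excursion with both paths on the same side of $c$, they coincide.
During one with the paths on opposite sides, the absolute slope is $1$, so $\tX = 2c - X$.
Then $v(2c-x) = v(x)$ on an interval with endpoint $c$, and $c$ would be a center of symmetry.
So $\{s < t : X(s) = \tX(s)\}$ is open, as well as relatively closed and nonempty, and it is all of $(-\infty,t)$.
\end{proof}

For the reverse inclusion we regard $X$, given $Y$, as a Markov process in a random environment, a point of view taken from filter stability \cite{vanhandel}.

\begin{proposition}
\label{prop:tail}
If $v$ is piecewise strictly monotone, then $\T \subset \Y$.
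\end{proposition}

\begin{proof}
Let $\tX$ be a copy of $X$ over $\Y$.
Then $\tY = Y$, and the pair $(X, \tX)$ is stationary because $\Y$ is invariant under time shifts.
The event $\Gamma = \{X > \tX \text{ on } \R\}$ is shift invariant, so by the ergodic theorem
\[
\E\left[ \one_\Gamma (X(0) - \tX(0)) \right] = \E\left[ \one_\Gamma \lim_{t \to \infty} \frac{1}{t}\int_0^t (X(s) - \tX(s))\, ds \right] = 0,
\]
where the last step uses the ergodicity of each solution separately.
Hence $\Gamma$ is null, and by symmetry the two paths almost surely meet.

Consider the countable family of $\Y$-measurable stopping times
\[
\tau = q \qquad \text{and} \qquad \tau = (q+1) \wedge \inf\{r \ge q : Y(r) = v(c)\},
\]
where $q$ is rational and $c \in F$.
If the paths meet at a point of $U$, they agree on a time interval.
If they meet at time $s$ at a point $c \in F$, then by \eqref{eq:levels} they agree at a time of the second type, with $q$ slightly less than $s$.
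So almost surely $X(\tau) = \tX(\tau)$ for some $\tau$ in the family.

Let $g$ be bounded and $\T$-measurable, and let $\tau$ be in the family.
By the strong Markov property and (F4), $\F_\tau$ and the future $(X(\tau+r))_{r \ge 0}$ are conditionally independent given
\[
\G = \sigma\left( \tau, X(\tau), Y(\tau + r) : r \le 0 \right) \subset \F_\tau.
\]
Both $g$ and the whole path $Y$ are determined by $\G$ and this future.
Therefore
\[
\E(g \mid \F_\tau \vee \Y) = \E(g \mid \G \vee \Y) = \Phi(Y, X(\tau))
\]
for some function $\Phi$.
As $\F_q \subset \F_\tau$, the $L_2$ distance from $g$ to this variable is at most $\epsilon_q = \norm{g - \E(g \mid \F_q)}_{L_2}$, and $\epsilon_q \to 0$ as $q \to \infty$.
The same holds for $\tilde g$ with the same $\Phi$, so
\[
\E\left[ (g - \tilde g)^2\, \one_{\{X(\tau) = \tX(\tau)\}} \right] \le 4\epsilon_q^2.
\]

Given $\epsilon > 0$, choose finitely many times in the family, with parameters $q_1, \dots, q_N$, such that the paths agree at one of them with probability at least $1-\epsilon$.
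By stationarity, this probability is unchanged when every $q_i$ is replaced by $q_i + n$.
Thus
\[
\E(g - \tilde g)^2 \le 4\norm{g}_\infty^2\, \epsilon + 4\sum_{i=1}^N \epsilon_{q_i+n}^2.
\]
Letting $n \to \infty$ and then $\epsilon \to 0$ gives $g = \tilde g$, so $g$ is $\Y$-measurable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:limit}]
Proposition~\ref{prop:reconstruct}, applied to a copy over $\sigma(Y_t)$, shows that $Y_t$ determines $(Y(s))_{s \le t}$.
So $\Y = \sigma(Y(s) : s \ge t-1)$ for every $t$, and $\Y \subset \T$.
Proposition~\ref{prop:tail} gives equality.
If $f = d\nu/d\Pi$, then $\E(f(X_0) \mid Y(s), s \ge 0)$ is the density of $Q_\nu$ with respect to $Q_\Pi$, so part 1 follows from \eqref{eq:chi}.
Part 2 follows from \eqref{eq:chi} and the second claim of Proposition~\ref{prop:reconstruct}, applied to a copy over $\sigma(X_t)$.

For part 3, let $v(c+x) = v(c-x)$ for $|x| \le a$.
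Define an involution $\theta$ of $\C$ as follows.
If $\eta$ has an excursion from $c$ that straddles the time $-1/2$, begins and ends in $(-1,0)$, and stays within $a$ of $c$, reflect that excursion about $c$.
Otherwise leave $\eta$ unchanged.
Brownian excursions have independent symmetric signs, so $\theta$ preserves the time-changed Brownian laws in (F1).
Hence $\theta$ preserves the $\Pi$-null sets.
It also preserves $\eta(0)$ and $v \circ \eta$, so $\P_1(\theta\eta, \cdot) = \P_1(\eta, \cdot)$ by (F4).

Let $A$ be the set of paths that have such an excursion above $c$.
Then $\Pi(A) > 0$ and $A \cap \theta A = \emptyset$.
If $X_0$ were a function of $X_1$, we would have $\one_A = \P_1\one_{A'}$ almost everywhere for some set $A'$.
This would give $\one_A \circ \theta = \one_A$ almost everywhere, a contradiction.
By density, $g(X_0)$ fails to be $\sigma(X_1)$-measurable for some centered bounded Lipschitz $g$.
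By \eqref{eq:chi}, the density $1 + g/\norm{g}_\infty$ gives strict inequality.
\end{proof}

In the situation of part 2, the adjoint $\P_t^*$ is an isometry of $L_2(\Pi)$, although $\P_t f$ converges geometrically fast for Lipschitz $f$.
The density of $\nu\P_t$ then has the same distribution under $\Pi$ at all times, so relative entropy and total variation distance are conserved as well.

\section{Applications}
\label{section:applications}

\subsection{Applications to analytic coefficients}

A nonconstant real analytic function is piecewise strictly monotone, and its local symmetries are global.
What the process remembers then depends only on the symmetry group of $v$, however many preimages a value of $v$ may have.

\begin{proposition}
\label{prop:analytic}
Let $v$ be real analytic and nonconstant.
If $v$ is not even about any point, the chi-squared divergence is conserved.
Otherwise, let $v$ be even about $c$, let $p$ be its least positive period, with $p = 0$ if it is not periodic, and let $\rho(x)$ be the distance from $x$ to $c + p\Z$.
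Then $\T = \sigma(\rho(X(s)) : s \in \R)$.
\end{proposition}

\begin{proof}
The first statement is part 2 of Theorem~\ref{theorem:limit}.
In the second case, the isometries of $\R$ preserving $v$ are the maps $x \mapsto c \pm (x-c) + kp$ with $k \in \Z$, and their orbits are the level sets of $\rho$.
So $Y$ is a function of $\rho(X)$.
Conversely, let $\tX$ be a copy of $X$ over $\Y$.
By the proof of Proposition~\ref{prop:reconstruct}, near each time in a dense set we have $\tX = \phi(X)$ with $\phi$ affine of slope $\pm 1$.
Then $v \circ \phi = v$ on an interval, and hence on $\R$.
By continuity $\rho(\tX) = \rho(X)$ at all times, so $\rho(X)$ is measurable for $\Y = \T$.
\end{proof}

All three behaviors occur for nearby coefficients.
Take $v(x) = 2 + \cos x + \epsilon \sin 2x$.
For $\epsilon = 0$, exactly the path $\cos X$ is remembered.
For $0 < \epsilon < 1$, the two harmonics have no common center of symmetry, so the whole initial segment is remembered, although $v$ takes each of its values infinitely often.
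If $v$ is held constant outside $[-R,R]$, then Theorem~\ref{theorem:flat} gives geometric convergence in total variation, however large $R$ is.

\subsection{Applications to even coefficients}

When the volatility responds only to the size of the delayed state, as for $v(x) = 2 - e^{-x^2}$, the limit can be written in terms of the initial law alone.
Let $|\nu|$ be the image of $\nu$ under $\eta \mapsto |\eta(\cdot)|$.

\begin{proposition}
Let $v$ be even and strictly monotone on $[0,\infty)$.
For every $\nu$ with density in $L_2(\Pi)$,
\[
\lim_{t \to \infty} \chi^2(\nu\P_t \mid \Pi) = \chi^2\big( |\nu| \;\big|\; |\Pi| \big).
\]
\end{proposition}

\begin{proof}
By Theorem~\ref{theorem:limit}, $\T = \sigma(|X(s)| : s \ge -1)$.
If $X$ is a solution started from $\eta$, then $-X$ is a solution started from $-\eta$.
With (F4), this shows that the law of $(|X(s)|)_{s \ge 0}$ depends on $\eta$ only through $|\eta|$.
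Hence $\E(f(X_0) \mid \T) = \E(f(X_0) \mid |X_0|)$, and \eqref{eq:chi} applies.
\end{proof}

\subsection{Applications to time averages}

For every coefficient, the weak rate still gives a chi-squared bound if the process is observed at a uniformly random time.
The argument is the usual variance bound for ergodic averages.

\begin{proposition}
There is a constant $C$ such that for every $\nu$ with a bounded Lipschitz density $f$ and every $t > 0$,
\[
\chi^2\Big( \frac{1}{t}\int_0^t \nu\P_s\, ds \;\Big|\; \Pi \Big) \le \frac{C}{t} \left( \norm{f-1}_\infty + \norm{f}_{\mathrm{Lip}} \right)^2.
\]
\end{proposition}

\begin{proof}
The averaged law has density $\E( t^{-1}\int_0^t f(X_{-s}) ds \mid X_0)$.
By Jensen's inequality, its divergence is at most $\Var(t^{-1}\int_0^t f(X_{-s})ds)$.
The covariance at lag $s$ is bounded in absolute value by $\norm{f-1}_\infty \norm{\P_s(f-1)}_{L_1(\Pi)}$, and integrating \eqref{eq:weak} over $\eta$ and $s$ gives the result.
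\end{proof}

\section{Final discussion}
\label{section:conclusion}

For equation \eqref{eq:sde}, a geometric weak rate is compatible with a chi-squared divergence that decays geometrically, stops at a positive level, or never moves.
Which of these occurs is decided by the flat pieces and the local reflection symmetries of $v$.
Injectivity, on which the known reconstruction argument rests, is sufficient for complete memory but far from necessary.

The three main results have different scopes.
The criterion for convergence in total variation from a point covers all Lipschitz coefficients.
The criterion for chi-squared convergence leaves open the Lipschitz coefficients that are constant on no interval and nowhere monotone on some interval.
The exact limit is proved for piecewise strictly monotone coefficients.
We do not know whether $\T = \Y$ persists when the turning points accumulate, and we give no rate of approach to the limit in Theorem~\ref{theorem:limit}.
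An extension to systems would need substitutes for the local times in Proposition~\ref{prop:affine} and for the crossing of paths in Proposition~\ref{prop:tail}.

\begin{thebibliography}{99}

\bibitem{brown}
Brown, A. (2026). Implications of weak convergence rates of Markov transition kernels. arXiv:2604.25867.

\bibitem{bs}
Butkovsky, O. and Scheutzow, M. (2017). Invariant measures for stochastic functional differential equations. \emph{Electron. J. Probab.} \textbf{22}, no. 98.

\bibitem{clarkcrisan}
Clark, J. M. C. and Crisan, D. (2024). The identification of diffusions from imperfect observations. Preprint.

\bibitem{hms}
Hairer, M., Mattingly, J. C. and Scheutzow, M. (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} \textbf{149} 223--259.

\bibitem{hsv}
Hairer, M., Stuart, A. M. and Vollmer, S. J. (2014). Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions. \emph{Ann. Appl. Probab.} \textbf{24} 2455--2490.

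\bibitem{jp}
Jacod, J. and Protter, P. (2012). \emph{Discretization of Processes}. Springer.

\bibitem{kaufman}
Kaufman, R. (1975). Fourier analysis and paths of Brownian motion. \emph{Bull. Soc. Math. France} \textbf{103} 427--432.

\bibitem{ks}
Kulik, A. and Scheutzow, M. (2020). Well-posedness, stability and sensitivities for stochastic delay equations: a generalized coupling approach. \emph{Ann. Probab.} \textbf{48} 3041--3076. Numbering as in arXiv:1808.06050.

\bibitem{lane}
Lane, D. A. (1978). On the fields of some Brownian martingales. \emph{Ann. Probab.} \textbf{6} 499--508.

\bibitem{mt}
Meyn, S. P. and Tweedie, R. L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.

\bibitem{mp}
M\"orters, P. and Peres, Y. (2010). \emph{Brownian Motion}. Cambridge University Press.

\bibitem{rrg}
Rei\ss, M., Riedle, M. and van Gaans, O. (2006). Delay differential equations driven by L\'evy processes: stationarity and Feller properties. \emph{Stochastic Process. Appl.} \textbf{116} 1409--1432.

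\bibitem{scheutzow}
Scheutzow, M. (2005). Exponential growth rates for stochastic delay differential equations. \emph{Stoch. Dyn.} \textbf{5} 163--174.

\bibitem{tehranchi}
Tehranchi, M. R. (2013). If $B$ and $f(B)$ are Brownian motions, then $f$ is affine. arXiv:1307.3155.

\bibitem{vanhandel}
van Handel, R. (2009). The stability of conditional Markov processes and Markov chains in random environments. \emph{Ann. Probab.} \textbf{37} 1876--1925.

\bibitem{wangyuan}
Wang, F.-Y. and Yuan, C. (2011). Harnack inequalities for functional SDEs with multiplicative noise and applications. \emph{Stochastic Process. Appl.} \textbf{121} 2692--2710.

\end{thebibliography}

\end{document}
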